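# A Short Proof of the Hitting Time Bounds for Continuous Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agapie, Agapie, Rudolph and Zbaganu studied evolutionary algorithms (EAs) whose one-step gains are independent and nonnegative, with means in $[\mu_1,\mu_2]\subset(0,\infty)$ and uniformly bounded variances. Their main theorem places the expected time per unit of distance, asymptotically, between $1/\mu_2$ and $1/\mu_1$. We prove it in a few lines by subtracting from each gain a small multiple of its square. The proof needs no truncated process, no separate finiteness argument and no quoted renewal or drift theorem, and it gives explicit bounds at every distance. It also holds under conditional moment bounds. In that form it proves the same authors' runtime bounds for the (1+1)EA with constant uniform mutation on the SPHERE, without the conjecture they assumed.**

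***Index Terms*—Drift analysis, evolutionary computation, hitting time, renewal processes.**

## I. Introduction

AN ALGORITHM that gains $\mu$ per iteration on average should need about $d/\mu$ iterations to cover a distance $d$. The obstacle to proving this is the last iteration. It may land far beyond the target, and such a jump raises the average gain without shortening the run. For continuous evolutionary algorithms (EAs), the following theorem says that a variance bound makes this effect negligible.

*Theorem 1.1 ([1, Theorem 3.3]):* Let $X_1,X_2,\ldots$ be independent nonnegative random variables (RVs) with $0<\mu_1\le E(X_t)\le\mu_2$ and $Var(X_t)\le\sigma^2$ for all $t$. Let $T_d$ be the first $t$ with $X_1+\cdots+X_t>d$. Then

$$\frac1{\mu_2}\le\liminf_{d\to\infty}\frac{E(T_d)}d\le\limsup_{d\to\infty}\frac{E(T_d)}d\le\frac1{\mu_1}.\tag{1}$$

Our first goal is a short, self-contained proof of this theorem. The second is to do the same for its application in [1, Theorem 6.2], which concerns the (1+1)EA on the SPHERE function $f(x)=|x|^2$, $x\in\Re^n$.

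We build on the following earlier work.[^1]

1) Chow and Robbins [3], Smith [13] and Siegmund [12] extended the elementary renewal theorem to nonidentically distributed variables. The proof in [1] follows the textbook truncation argument [11].
2) Akimoto, Auger and Glasmachers [2] turned truncation into a compact drift theorem for continuous spaces.
3) Bounding the last summand through the sum of all squared summands is a classical device for stopped sums, see Gundy and Siegmund [4] and Gut [5]. Our key inequality is a linearized form of it.
4) Summing over the events $\{T_d\ge t\}$ is the usual way to prove Wald's equation [11]. Lengler and Steger [10] use such partial sums to prove the additive drift theorem of He and Yao [6] without assuming a finite expected time.

Section II proves Theorem 1.1. Section III compares the proof with the shortest alternatives we know and removes the independence assumption. Section IV treats the SPHERE, and Section V concludes.

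[^1]: The descriptions of [3]–[5] and [8] are from memory and were not rechecked against the originals.

## II. The EA as a Renewal Process

### A. First Hitting Time

We keep the notation of [1]. The RV $X_t$ is the progress toward the optimum in iteration $t$, and

$$S_0=0,\qquad S_t=X_1+\cdots+X_t,\qquad T_d=\inf\{t\mid S_t>d\},$$

where $d>0$ and $\inf\emptyset=\infty$. The hypothesis of Theorem 1.1 is the following.

> $H$: The $X_t$ are independent and nonnegative. For fixed $\mu_1,\mu_2,\sigma>0$, every $X_t$ has mean in $[\mu_1,\mu_2]$ and variance at most $\sigma^2$.

Put $K=\sigma^2+\mu_2^2$, so that $E(X_t^2)\le K$. Let $I_t$ be the indicator of the event $\{T_d\ge t\}=\{S_{t-1}\le d\}$. It depends only on $X_1,\ldots,X_{t-1}$, so it is independent of $X_t$. Since $T_d=\sum_{t\ge1}I_t$, we have $E(T_d)=\sum_{t\ge1}E(I_t)$, whether finite or not.

### B. Expected Hitting Time

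*Theorem 2.1:* Under $H$, for all $d>0$ and $0<\epsilon<\mu_1/K$,

$$\frac d{\mu_2}\le E(T_d)\le\frac{d+1/(4\epsilon)}{\mu_1-\epsilon K}.\tag{2}$$

In particular, (1) holds.

*Proof:* The quantity $x-\epsilon x^2$ is at most $x$, and it is also at most $1/(4\epsilon)$. Fix $N\ge1$ and let $k=\min\{N,T_d\}$. Applying the first bound to the steps before $k$, and the second to step $k$, gives

$$\sum_{t=1}^N I_t\,(X_t-\epsilon X_t^2)\le S_{k-1}+\frac1{4\epsilon}\le d+\frac1{4\epsilon}.\tag{3}$$

Take expectations. As $I_t$ is independent of $X_t$,

$$(\mu_1-\epsilon K)\sum_{t=1}^N E(I_t)\le d+\frac1{4\epsilon},$$

and $N\to\infty$ gives the upper bound.

Hence $T_d$ is finite with probability 1, and $d<S_{T_d}=\sum_{t\ge1}I_tX_t$. The terms are nonnegative, so taking expectations term by term gives $d\le\mu_2E(T_d)$.

To obtain (1), divide (2) by $d$, let $d\to\infty$, and then let $\epsilon\to0$. ■

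This completes the proof of the main theorem. For large $d$, the choice $\epsilon=1/\sqrt d$ also supplies an error term, $E(T_d)\le d/\mu_1+O(\sqrt d)$. The choice $\epsilon=\mu_1/(2K)$ gives, for every $d>0$,

$$E(T_d)\le\frac{2d}{\mu_1}+\frac K{\mu_1^2}.\tag{4}$$

*Remark 1:* The variance bound cannot simply be deleted from $H$. Let $X_t=(t+1)^2$ with probability $(t+1)^{-2}$ and $X_t=0$ otherwise, independently. All means equal 1, yet with probability $\prod_{j\ge2}(1-j^{-2})=1/2$ the process never moves.

## III. Drift Analysis

The additive drift theorem with overshooting [9, Theorem 5.3] contains the expected overshoot in its conclusion, so it leaves the difficulty of Theorem 1.1 to the user. The shortest complete routes we know deal with the overshoot in one of two ways.

1) *Truncation.* One replaces $X_t$ by $\min\{X_t,M\}$, bounds the hitting time of the new process, and compares it with $T_d$. One must also show that the loss in mean vanishes as $M\to\infty$, uniformly in $t$.[^2] In [1], this is preceded by Wald's inequality and by a proof that $E(T_d)<\infty$, which takes three lemmas and a further comparison process. Theorem 1 of [2] avoids those preliminaries. It keeps the truncated process and its hitting time, and the truncated mean still has to be estimated from $H$.
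2) *Estimating the last step.* With $k=\min\{N,T_d\}$, Wald's inequality gives $\mu_1E(k)\le d+E(X_k)$. The bound $X_k\le(\sum_{t\le k}X_t^2)^{1/2}$, Jensen's inequality and a second use of Wald's inequality give $E(X_k)\le\sqrt{KE(k)}$. One then solves a quadratic inequality for $\sqrt{E(k)}$ and lets $N\to\infty$.

The parabola $x-\epsilon x^2$ shortens both routes. Like a truncated step, it is bounded above, so the overshoot is never estimated. Unlike a truncated step, it has a mean that can be read directly from $H$, so no tail estimate is needed. The upper bound is thereby reduced to the expectation of the single finite sum (3).

Independence was used only to take expectations, and only up to time $T_d$. This matters in applications. An EA started at a fixed distance from the optimum has bounded total progress, so its gains cannot satisfy $E(X_t)\ge\mu_1$ forever. They also depend on the current position. The following version allows for both facts.

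*Theorem 3.1:* Let $\{X_t\}_{t\ge1}$ be nonnegative and adapted to a filtration $\{\mathcal F_t\}_{t\ge0}$, and let $d,\mu_1,\mu_2,K>0$. Suppose that for every $t\ge1$, almost surely on $\{S_{t-1}\le d\}$,

$$\mu_1\le E(X_t\mid\mathcal F_{t-1})\le\mu_2,\qquad E(X_t^2\mid\mathcal F_{t-1})\le K.$$

Then (2) holds for all $0<\epsilon<\mu_1/K$, and so does (4).

*Proof:* Since $I_t$ is $\mathcal F_{t-1}$-measurable, conditioning gives

$$E[I_t(X_t-\epsilon X_t^2)]\ge(\mu_1-\epsilon K)E(I_t),\qquad E(I_tX_t)\le\mu_2E(I_t).$$

Apart from nonnegativity, these are the only consequences of $H$ used in the proof of Theorem 2.1. ■

[^2]: The argument in [1, (13)–(15)] applies dominated convergence at one fixed $t$, which does not by itself give uniformity. The variance bound repairs this step.

[^3]: The mutation has a density, so replacing $|P_t|<\rho$ by $|P_t|\le\rho$ changes $\tau_\rho$ only on an event of probability zero.

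## IV. Convergence Time Analysis

Consider the (1+1)EA on the SPHERE. In iteration $t$ it draws a fresh vector $Z$ uniformly from the ball of radius $r$ about the origin. The next point $P_t$ is whichever of $P_{t-1}$ and $P_{t-1}+Z$ has the smaller norm. As in [1], we take

$$r=\sqrt{n/(2\pi e)},\qquad |P_0|=n,\qquad X_t=|P_{t-1}|-|P_t|.$$

For $0<\rho<n$, let $\tau_\rho$ be the first $t$ with $|P_t|<\rho$.[^3] Thus $\tau_\rho=T_{n-\rho}$.

The next result is [1, Theorem 6.2]. It is derived there from a calculus of centroids and a monotonicity conjecture [1, Conjecture 6.1]. We need only one projection and one inscribed ball. The linear lower bound is due, for all isotropic mutations, to Jägersküpper [7].

*Theorem 4.1:* For the algorithm above and $0<\rho<n$, put $\delta=\min\{r,\rho\}/3$ and $\mu_1=\delta(\delta/r)^n$. Then

$$n-\rho\le E(\tau_\rho)\le\frac{2n}{\mu_1}+\frac1{\mu_1^2}.\tag{5}$$

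If $\rho=\Theta(\sqrt n)$, then $E(\tau_\rho)$ is in $\Omega(n)$ and in $O(e^{cn})$ for some constant $c$.

*Proof:* Condition on the past, with $P_{t-1}=x$ and $|x|\ge\rho$. Write $u=x/|x|$ and $s=-\langle Z,u\rangle$.

Projection on $u$ gives $|x+Z|\ge|x|-s$, hence $0\le X_t\le|s|$. By rotational symmetry, $E(s^2)=E(|Z|^2)/n\le r^2/n<1$. So we may take $K=\mu_2=1$.

The ball of radius $\delta$ centered at $-2\delta u$ lies inside the mutation ball, so it contains $Z$ with probability $(\delta/r)^n$. In that case

$$|x+Z|\le|x-2\delta u|+\delta=|x|-\delta.$$

The conditional mean of $X_t$ is therefore at least $\mu_1$, and Theorem 3.1 with $d=n-\rho$ gives (5).

If $\rho=\Theta(\sqrt n)$, both $\delta$ and $\delta/r$ are bounded away from zero, so $1/\mu_1$ grows at most exponentially in $n$. ■

Theorem 6.2 of [1] leaves $c$ unspecified, but the calculation there, made for $\rho=r$, points to an upper bound of order $n(4/3)^{n/2}$. For completeness we show that this rate does not need the conjecture either. The argument is independent of the preceding proofs and uses the standard fitness level method, see [9, Section 6]. An exponential lower bound for constant mutation was given earlier by Jiang, Qian and Tang [8].

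*Proposition 1:* For the algorithm above, $E(\tau_r)=\Theta\big(\sqrt n\,(4/3)^{n/2}\big)$ as $n\to\infty$.

*Proof:* Let $n$ be large and rescale so that $r=1$. The initial distance is then $O(\sqrt n)$. Slicing the unit ball shows that $s$ has density $c_n(1-v^2)^{(n-1)/2}$ at $v\in[-1,1]$, where

$$c_n=\frac{\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)}=\Theta(\sqrt n).$$

From a point $x$ with $|x|\ge1$, the offspring reaches the target only by falling in the intersection of two unit balls with centers $|x|$ apart. This intersection consists of two congruent caps, so the probability is

$$2P\{s>|x|/2\}\le2c_n\int_{1/2}^1 2v(1-v^2)^{\frac{n-1}2}dv=\frac{4c_n}{n+1}\left(\frac34\right)^{\frac{n+1}2}=:q.$$

Thus $P\{\tau_r>t\}\ge(1-q)^t$, and $E(\tau_r)\ge1/q$ is the required lower bound.

For the upper bound, cover the way to the target by $O(n^{3/2})$ shells $1+j/n\le|x|<1+(j+1)/n$, $j=0,1,\ldots$. Put $a_j=1/(2+2j/n)\le1/2$. For $x$ in shell $j$,

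$$|x+Z|\le\frac{|x|^2+|x+Z|^2}{2|x|}=|x|-s+\frac{|Z|^2}{2|x|}\le|x|-s+a_j.$$

So the EA leaves this shell for good whenever $a_j+1/n\le s\le a_j+2/n$. Since $1-(a_j+2/n)^2\ge(1-a_j^2)(1-4/n)$, this event has probability at least

$$p_j=b\,n^{-1/2}(1-a_j^2)^{n/2},$$

with an absolute constant $b>0$. The expected time spent in shell $j$ is at most $1/p_j$.

The function $v\mapsto1-(2+2v)^{-2}$ is increasing and concave on $[0,\infty)$, with values $3/4$ at $0$ and $15/16$ at $1$. Together with $\ln(1+w)\ge4w/5$ for $0\le w\le1/4$, this gives

$$1-a_j^2\ge\frac34\left(1+\frac{\min\{j,n\}}{4n}\right)\ge\frac34\,e^{\min\{j,n\}/(5n)}.$$

Consequently

$$E(\tau_r)\le\sum_j\frac1{p_j}\le\frac{\sqrt n}b\left(\frac43\right)^{n/2}\sum_je^{-\min\{j,n\}/10}.$$

The last sum is bounded, since its terms with $j\le n$ form a geometric series and the others contribute $O(n^{3/2}e^{-n/10})$. ■

## V. Conclusion

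Under hypothesis $H$, the upper bound on the expected hitting time in [1] is the expectation of the pathwise inequality (3), and the lower bound takes one more line. The same proof works when the moment bounds hold only conditionally and only until the target is reached. That version applies directly to the (1+1)EA with constant uniform mutation on the SPHERE, where two elementary geometric estimates replace the centroid calculus and the monotonicity conjecture.
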